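\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\thetahat}{\hat{\theta}}
\newcommand{\betahat}{\hat{\beta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{\bf Sequential asymptotic normality of M-estimators and equivalence tests for pre-trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Self-normalized tests for equivalence of pre-trends need an estimator that is asymptotically normal jointly over nested subsamples. For sums this follows from the ordinary central limit theorem, and Dette and Schumann (2024) note that the corresponding question for other estimators is unresolved. We prove the implication for identified, strongly consistent M-estimators based on i.i.d.\ data. The loss must be locally Lipschitz with a square integrable constant, and almost surely differentiable at the true value with nonsingular score covariance. Constraints and penalties are allowed, and no curvature of the population risk is assumed. For the same class we find all limit laws of the estimation error under scalar norming, characterize their domains of attraction, and show that each law determines its own sequential limit. The main tool is the uniqueness of monotone transport maps. Counterexamples show that two moments cannot be replaced by fewer, and that without structure on the estimator no critical value gives the pivotal test, on its recommended grid, level $5\%$.
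\end{abstract}

\section{Introduction}

A Difference-in-Differences (DiD) analysis is usually accompanied by estimates of ``placebo'' effects for the periods before treatment. Insignificant placebo estimates are weak evidence for parallel trends, since the test may have little power (Roth, 2022). Dette and Schumann (2024) therefore ask the data to show that the placebo effects are small. Their test for the root mean square effect is self-normalized: the estimator is recomputed on nested subsamples, and the variation of these estimates replaces a standard error. The method can thus be run with any estimator. Its justification, as elsewhere in the literature on self-normalization (Shao, 2010; Dette, Kokot and Volgushev, 2020), is the assumption that the subsample estimates converge jointly to a rescaled Brownian motion. What is typically known about an estimator is only that it is asymptotically normal. Dette and Schumann (2024, Section 4.1) stress the gap between the two properties and report that they know of a solution only for sums (Kuelbs, 1973; Samur, 1987).

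We close this gap for M-estimators, that is, for minimizers of an average loss over i.i.d.\ units, possibly with constraints or a deterministic penalty. We assume identification, strong consistency and two first-order conditions. The loss is locally Lipschitz with a square integrable constant, and it is almost surely differentiable at the true value with nonsingular score covariance. We assume no rate of convergence and no expansion of the population risk. Suppose that the estimation error, multiplied by some scalar sequence $r_n\to\infty$, converges in distribution to a limit other than zero. We show that the limit must have the form $\nabla F(Z)$, where $Z$ is the Gaussian limit of the scores and $F$ is convex and homogeneous. The rate must be regularly varying, and the subsample estimates converge jointly to $\nabla F$ applied to a rescaled Brownian motion. We also give a necessary and sufficient condition for each limit. If the limit is normal, $\nabla F$ is linear and sequential asymptotic normality follows. For convex losses we obtain a converse to the classical central limit theorem for M-estimators.

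The idea is simple. To first order, an M-estimator maximizes a random linear function minus a fixed, unknown cost. Choices of this kind are cyclically monotone in the random coefficient, whatever the cost may be. But a Gaussian law has only one cyclically monotone coupling with any given law. The marginal limit of the estimator therefore determines how the estimator depends on the data.

We then show that some structure is necessary. The implication fails for a convex loss whose Lipschitz constant has all moments of order less than two. It also fails for a Lipschitz loss that is not differentiable at the true value. Finally, consider all asymptotically normal symmetric estimators and subsample fractions $1/K,\dots,(K-1)/K$. With one placebo effect, the worst-case size of the pivotal test decreases to exactly $1/(2K)$ as the critical value grows. For the choice $K=5$ of Dette and Schumann (2024), this is $10\%$.

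Our paper is closely related to Hartigan (1975), who characterizes joint asymptotic normality of a statistic and its subsample values, and to the extension to mixing sequences by Carlstein (1989). Their criteria involve the joint behavior of the statistic on different samples, whereas our hypothesis concerns one sample size at a time. Volgushev and Shao (2014) derive sequential limits from differentiability of a functional. The limit theory of M-estimators starts from an expansion of the risk and deduces a normal limit (Pollard, 1985; Haberman, 1989; Niemiro, 1992) or a non-normal one (Geyer, 1994; Knight, 1998; Eltzner and Huckemann, 2019). The sufficiency part of our theorem uses the methods of this literature. The necessity part is known for sample quantiles, whose limit laws and domains of attraction were found by Smirnov (1952), and we are not aware of a multivariate version. We borrow three ideas. Cyclical monotonicity of quasi-linear choice is familiar from Rochet (1987). Uniqueness of monotone maps is due to Brenier (1991) and McCann (1995), and its use to obtain convergence in probability follows the stability theory of optimal transport (Villani, 2009, Chapter 5). The scaling argument that yields regular variation is in the spirit of Lamperti (1962).

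Section 2 recalls the pivotal test and introduces the estimators. Section 3 states our assumptions and main results. Section 4 studies what happens without these assumptions, and Section 5 concludes. All theorems are proved in the Appendix.

\section{Pre-testing with self-normalization}

The researcher observes i.i.d.\ units $X_1,\dots,X_n$. Each $X_i$ contains the whole history of unit $i$, so dependence over time within a unit is unrestricted. Let $\beta\in\R^T$ collect the placebo effects and let $\beta_{RMS}^2=\|\beta\|^2/T$, where $\|\cdot\|$ is the Euclidean norm. For a threshold $\zeta>0$, consider
\begin{equation}\label{hyp}
\mathrm{H}_0:\ \beta_{RMS}\geq\zeta\qquad\mbox{vs.}\qquad \mathrm{H}_1:\ \beta_{RMS}<\zeta .
\end{equation}
Fix $\varepsilon\in(0,1)$ and a probability measure $\nu$ on $[\varepsilon,1]$ with $\nu(\{1\})<1$. Write $\betahat(\lambda)$ for the estimator computed from the first $\lfloor\lambda n\rfloor$ units. The pivotal test of Dette and Schumann (2024) rejects $\mathrm{H}_0$ if
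\begin{equation}\label{test}
\betahat_{RMS}^2(1)<\zeta^2-q\hat V_n,\qquad
\hat V_n=\Big(\int\big(\betahat_{RMS}^2(\lambda)-\betahat_{RMS}^2(1)\big)^2\nu(d\lambda)\Big)^{1/2}.
\end{equation}
For level $\alpha$ they take $q=q_\alpha$, the $(1-\alpha)$-quantile of the symmetric random variable
\[
\mathbb{W}=\BB(1)\Big/\Big(\int\big(\BB(\lambda)/\lambda-\BB(1)\big)^2\nu(d\lambda)\Big)^{1/2},
\]
where $\BB$ is a standard Brownian motion.

We let $\beta$ be a subvector of a parameter $\theta_0\in\R^d$, which may also contain time effects and covariate coefficients. Our question is whether
\begin{equation}\label{clt}
\sqrt n(\thetahat_n-\theta_0)\dto \mathrm{N}(0,\Sigma)
\end{equation}
implies the property used to justify \eqref{test}, namely
\begin{equation}\label{fclt}
\big\{\sqrt n(\thetahat_{\lfloor\lambda n\rfloor}-\theta_0)\big\}_{\lambda\in[\varepsilon,1]}
\rightsquigarrow\big\{\Sigma^{1/2}\vec{\BB}(\lambda)/\lambda\big\}_{\lambda\in[\varepsilon,1]} .
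\end{equation}
Here $\vec\BB$ is a standard Brownian motion in $\R^d$ and $\rightsquigarrow$ denotes weak convergence in $(\ell^\infty[\varepsilon,1])^d$.

By an M-estimator we mean a measurable $\thetahat_n$ which, almost surely for all large $n$, minimizes
\begin{equation}\label{crit}
\frac1n\sum_{i=1}^n\rho(X_i,\theta)+p_n(\theta),\qquad\theta\in\R^d .
\end{equation}
The loss $\rho$ is measurable and real-valued. The penalty $p_n:\R^d\to(-\infty,\infty]$ is deterministic and not identically infinite, and infinite values encode constraints. Examples are least squares and quantile regression on differenced outcomes, conditional logit and fixed effects Poisson estimators, and their versions with sign or monotonicity restrictions on the placebo effects.

\section{Theory and application to the pivotal test}

We first state our assumptions. We then treat arbitrary limit laws, specialize to the normal law and return to the test.

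\subsection{Assumptions}

\begin{ass}\label{A1}
There are $\delta>0$ and a function $L$ with $\E L(X_1)^2<\infty$ such that
\[
|\rho(x,\theta)-\rho(x,\tilde\theta)|\leq L(x)\|\theta-\tilde\theta\|
\]
for all $\theta,\tilde\theta$ in the closed ball of radius $\delta$ around $\theta_0$. Almost surely, $\rho(X_1,\cdot)$ is differentiable at $\theta_0$. The score $s(X_1)=-\nabla_\theta\rho(X_1,\theta_0)$ has a nonsingular covariance matrix $\Omega$.
\end{ass}

Differentiability is required at one point only. In quantile regression it holds if the error has no atom at zero, and no density is needed. The second assumption is used for statements that are uniform in $\lambda$ and for the classification of limits.

\begin{ass}\label{A2}
The penalty $p_n=p$ does not depend on $n$, is lower semicontinuous and is normalized by $p(\theta_0)=0$. The excess risk
\[
Q(u)=\E[\rho(X_1,\theta_0+u)-\rho(X_1,\theta_0)]+p(\theta_0+u)
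\]
is positive for $0<\|u\|\leq\delta$, and $\thetahat_n\to\theta_0$ almost surely.
\end{ass}

These conditions resemble those of the textbook theorem on asymptotic normality (van der Vaart, 1998, Theorem 5.23), but they omit its central hypothesis, the quadratic expansion of $Q$. They do not imply that $\thetahat_n$ has a limit law at any rate.

Throughout, $r_n$ is a sequence of positive numbers with $r_n\to\infty$. We write
\[
H_n(\lambda)=r_n(\thetahat_{\lfloor\lambda n\rfloor}-\theta_0),\qquad
S_n(\lambda)=\frac{\sqrt n}{\lfloor\lambda n\rfloor}\sum_{i=1}^{\lfloor\lambda n\rfloor}\big(s(X_i)-\E s(X_1)\big).
\]
Further, let $\mathbb{S}(\lambda)=\Omega^{1/2}\vec\BB(\lambda)/\lambda$ and $Z=\mathbb{S}(1)\sim \mathrm{N}(0,\Omega)$. For a convex function $F:\R^d\to\R$, the set $\partial F\subset\R^d\times\R^d$ consists of the pairs $(z,t)$ such that $t$ is a subgradient of $F$ at $z$. On the null set where $F$ is not differentiable, $\nabla F$ denotes the subgradient of smallest norm.

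\subsection{Limit laws and their sequential versions}

Our first result turns convergence in distribution into an expansion in probability.

\begin{thm}\label{thm-rep}
Let Assumption \ref{A1} hold and suppose that $r_n(\thetahat_n-\theta_0)$ converges in distribution to a law $\mu$. Then there is a unique convex function $F:\R^d\to\R$ with $F(0)=0$ and $\nabla F(Z)\sim\mu$, and
\begin{equation}\label{rep}
r_n(\thetahat_n-\theta_0)=\nabla F(S_n(1))+o_{\PP}(1).
\end{equation}
If $\mu=\mathrm{N}(b,\Sigma)$, then $\nabla F(z)=b+Az$ with
\begin{equation}\label{A}
A=\Omega^{-1/2}\big(\Omega^{1/2}\Sigma\,\Omega^{1/2}\big)^{1/2}\Omega^{-1/2}.
\end{equation}
In particular, \eqref{clt} implies convergence of the finite-dimensional distributions in \eqref{fclt}.
\end{thm}

The penalties in Theorem \ref{thm-rep} may be nonconvex and may vary arbitrarily with $n$. For a fixed penalty we can describe all limits and say exactly when they occur. The relevant object is the convex conjugate of the excess risk,
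\[
Q^*(y)=\sup_{\|u\|\leq\delta}\{u'y-Q(u)\}.
\]

\begin{thm}\label{thm-main}
Under Assumptions \ref{A1} and \ref{A2}, the following statements are equivalent.
\begin{itemize}
\item[(i)] $r_n(\thetahat_n-\theta_0)$ converges in distribution to a law $\mu$ other than the point mass at $0$.
\item[(ii)] For every $z\in\R^d$, the sequence $r_n\sqrt n\,Q^*(z/\sqrt n)$ has a finite limit $F(z)$, and $F\not\equiv0$.
\end{itemize}
If they hold, then $\mu$ is the law of $\nabla F(Z)$. Moreover:
\begin{itemize}
\item[(1)] $F$ is convex and nonnegative, and there is $\gamma\geq0$ such that, for all $a,\lambda>0$ and $z\in\R^d$,
\[
F(az)=a^{1+\gamma}F(z)\qquad\mbox{and}\qquad r_{\lfloor\lambda n\rfloor}/r_n\to\lambda^{\gamma/2}.
\]
\item[(2)] We have $\sup_{\lambda\in[\varepsilon,1]}\|H_n(\lambda)\|=O_\PP(1)$, and the finite-dimensional distributions of $H_n$ converge to those of $\{\nabla F(\mathbb{S}(\lambda))\}_{\lambda\in[\varepsilon,1]}$.
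\item[(3)] If $F$ is differentiable everywhere, then
\[
\sup_{\lambda\in[\varepsilon,1]}\|H_n(\lambda)-\nabla F(S_n(\lambda))\|\pto0
\qquad\mbox{and}\qquad H_n\rightsquigarrow\nabla F(\mathbb{S}).
\]
\end{itemize}
\end{thm}

\begin{rem}{\rm ~
\begin{itemize}
\item[(a)] Every function $F\not\equiv0$ described in (1) occurs. Put $G=F$ if $\gamma>0$, and put $G(y)=\int_0^{F(y)}dx/\log(e+1/x)$ if $\gamma=0$. In both cases $G$ is convex and differentiable at $0$ with gradient $0$. Take $X_i\sim\mathrm{N}(0,\Omega)$ and $\rho(x,\theta)=-x'\theta$, and let $p$ be the conjugate of $G$. Then $\thetahat_n$ is a subgradient of $G$ at the sample mean, both assumptions hold with $\theta_0=0$, and $Q^*=G$ near $0$. Condition (ii) holds with $r_n=n^{\gamma/2}$ and $r_n=\frac12\log(n+1)$, respectively.
\item[(b)] For $d=1$ and $\gamma>0$ the limits are $c_+Z_+^\gamma-c_-Z_-^\gamma$ with $c_\pm\geq0$, as in Smirnov's theorem for quantiles. Projections of a Gaussian vector onto a cone, which arise under constraints, have $\gamma=1$.
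\item[(c)] The proofs of Theorems \ref{thm-rep} and \ref{thm-main} use independence only through Lemma \ref{lem}. Both theorems therefore hold for any stationary sequence that satisfies the conclusions of that lemma, with a nonsingular long-run covariance in place of $\Omega$.
\end{itemize}}
\end{rem}

\subsection{The normal case}

We can now answer the question of Section 2.

\begin{thm}\label{thm-normal}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $r_n(\thetahat_n-\theta_0)\dto\mathrm{N}(b,\Sigma)$ with $\Sigma\neq0$. Then $b=0$, the sequence $r_n/\sqrt n$ is slowly varying, and with $A$ as in \eqref{A},
\[
\sup_{\lambda\in[\varepsilon,1]}\|H_n(\lambda)-AS_n(\lambda)\|\pto0 .
\]
In particular, under these assumptions \eqref{clt} and \eqref{fclt} are equivalent for every $\Sigma\neq0$.
\end{thm}

Thus an estimator in this class cannot be asymptotically normal at a rate such as $n^{1/3}$, nor with an asymptotic bias. For convex losses most of our assumptions are themselves consequences of asymptotic normality.

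\begin{thm}\label{thm-convex}
Let $p_n=0$ and let $\rho(x,\cdot)$ be convex for every $x$. Suppose that $\rho(X_1,\theta)-\rho(X_1,\theta_0)$ is square integrable for $\theta$ near $\theta_0$, and that some measurable subgradient of $\rho(X_1,\cdot)$ at $\theta_0$ has nonsingular covariance. Then the following statements are equivalent.
\begin{itemize}
\item[(a)] \eqref{clt} holds with a nonsingular $\Sigma$.
\item[(b)] \eqref{fclt} holds with a nonsingular $\Sigma$.
\item[(c)] $Q(u)=\frac12u'\Gamma u+o(\|u\|^2)$ as $u\to0$, for a positive definite matrix $\Gamma$.
\end{itemize}
In this case Assumptions \ref{A1} and \ref{A2} hold, $\E s(X_1)=0$ and $A=\Gamma^{-1}$.
\end{thm}

\begin{rem}{\rm ~
\begin{itemize}
\item[(a)] The implication from (c) to (a) is the theorem of Haberman (1989) and Niemiro (1992). Theorem \ref{thm-convex} shows that their curvature condition is also necessary.
\item[(b)] In the setting of Theorem \ref{thm-convex}, asymptotic normality also implies consistency of the weighted bootstrap. Let $w_i$ be i.i.d.\ standard exponential weights, independent of the data, and let $\thetahat_n^*$ minimize $\sum_iw_i\rho(X_i,\theta)$. If (a) holds, the loss $w\rho(x,\theta)$ satisfies the hypotheses of the theorem and has the same $Q$. So (c) holds for both losses, and
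\[
\sqrt n(\thetahat_n^*-\thetahat_n)=\Gamma^{-1}n^{-1/2}\sum_{i=1}^n(w_i-1)s(X_i)+o_\PP(1).
\]
By the multiplier central limit theorem, the conditional law of this vector tends to $\mathrm{N}(0,\Sigma)$ in probability.
\end{itemize}}
\end{rem}

\subsection{Validity of the test \eqref{test}}

\begin{thm}\label{thm-test}
Let Assumption \ref{A1} and \eqref{clt} hold, and let the block of $\Sigma$ belonging to $\beta$ be nonsingular. Suppose that $\nu$ has finite support or that Assumption \ref{A2} holds. Then
\[
\lim_{n\to\infty}\PP\big(\betahat_{RMS}^2(1)<\zeta^2-q_\alpha\hat V_n\big)=
\begin{cases}
0&\mbox{if }\beta_{RMS}>\zeta,\\
\alpha&\mbox{if }\beta_{RMS}=\zeta,\\
1&\mbox{if }\beta_{RMS}<\zeta .
\end{cases}
\]
\end{thm}

This is the conclusion of Theorem 4.3 in Dette and Schumann (2024), with ordinary asymptotic normality in place of their sequential assumption. Like theirs, it is a pointwise result. Note that \eqref{clt} refers to the whole vector $\thetahat_n$, including the nuisance parameters.

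\section{Equivalence testing when the assumptions fail}

For sample means, \eqref{clt} implies a finite variance. One might hope that the moment condition in Assumption \ref{A1} is redundant for a similar reason. The next result shows that it is not, and that differentiability cannot be dropped either.

\begin{thm}\label{thm-counter}
In dimension $d=2$ there are unpenalized M-estimators of each of the following kinds which satisfy Assumption \ref{A2} and \eqref{clt} with a nonsingular $\Sigma$, but violate \eqref{fclt} for every $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(1)] The loss is convex, and Assumption \ref{A1} holds except that $\E L(X_1)^a<\infty$ only for $0<a<2$.
\item[(2)] The loss is locally Lipschitz with a constant that has all moments, and $Q(u)=\|u\|^2/2$, but the loss is not differentiable at $\theta_0$.
\end{itemize}
\end{thm}

One could try to protect the test \eqref{test} against such estimators by raising its critical value. The following theorem shows how far this can go.

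\begin{thm}\label{thm-size}
Let $K\geq2$ and let $\nu$ be uniform on $\{1/K,\dots,(K-1)/K\}$.
\begin{itemize}
\item[(1)] For $T=1$ there are a distribution with $\beta=\zeta$ and a weighted least squares DiD estimator with $\sqrt n(\betahat(1)-\beta)\dto\mathrm{N}(0,1)$ such that, for every $q>0$,
\[
\liminf_{n\to\infty}\PP\big(\betahat_{RMS}^2(1)<\zeta^2-q\hat V_n\big)\geq\frac1{2K}.
\]
\item[(2)] For any $T$, let the estimator be a symmetric function of the i.i.d.\ units such that $\sqrt n(\betahat(1)-\beta)$ has a centered nonsingular normal limit. Then, under $\mathrm{H}_0$ in \eqref{hyp} and for $q>\sqrt{K-1}$,
\[
\limsup_{n\to\infty}\PP\big(\betahat_{RMS}^2(1)<\zeta^2-q\hat V_n\big)\leq\frac1{2K}+\frac{(K-1)^{3/2}}{2\pi q}.
\]
\end{itemize}
\end{thm}

Hence a critical value that is valid for all asymptotically normal symmetric estimators exists if $K>1/(2\alpha)$ and does not exist if $K<1/(2\alpha)$. The case $K=5$, $\alpha=5\%$ is of the second kind. This does not contradict Dette and Schumann (2024), who assume the sequential limit, but it shows that their assumption cannot simply be deleted. If nothing beyond \eqref{clt} is known, disjoint subsamples as in Ibragimov and M\"uller (2010) are safer than nested ones, because the resulting estimates are independent.

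\section{Conclusion}

For M-estimators satisfying Assumptions \ref{A1} and \ref{A2}, the marginal limit law and the score covariance determine the sequential limit. Ordinary asymptotic normality is therefore enough to justify self-normalized equivalence tests for pre-trends. The limit laws in this class are exactly the images of a Gaussian law under gradients of nonnegative homogeneous convex functions. Our results are restricted to scalar norming and to centering at the true value. They do not cover discontinuous losses, general two-step estimators or a growing number of parameters.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brenier, Y. (1991), `Polar factorization and monotone rearrangement of vector-valued functions', \emph{Comm. Pure Appl. Math.} 44, 375--417.
\item Carlstein, E. (1989), `Asymptotic multivariate normality for the subseries values of a general statistic from a stationary sequence with applications to nonparametric confidence intervals', \emph{Probab. Math. Statist.} 10, 191--200.
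\item Dette, H., Kokot, K. and Volgushev, S. (2020), `Testing relevant hypotheses in functional time series via self-normalization', \emph{J. R. Stat. Soc. B} 82, 629--660.
\item Dette, H. and Schumann, M. (2024), `Testing for equivalence of pre-trends in Difference-in-Differences estimation', \emph{J. Bus. Econom. Statist.}, doi:10.1080/07350015.2024.2308121.
\item Eltzner, B. and Huckemann, S. F. (2019), `A smeary central limit theorem for manifolds with application to high-dimensional spheres', \emph{Ann. Statist.} 47, 3360--3381.
\item Geyer, C. J. (1994), `On the asymptotics of constrained M-estimation', \emph{Ann. Statist.} 22, 1993--2010.
\item Haberman, S. J. (1989), `Concavity and estimation', \emph{Ann. Statist.} 17, 1631--1661.
\item Hartigan, J. A. (1975), `Necessary and sufficient conditions for asymptotic joint normality of a statistic and its subsample values', \emph{Ann. Statist.} 3, 573--580.
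\item Ibragimov, R. and M\"uller, U. K. (2010), `$t$-statistic based correlation and heterogeneity robust inference', \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item Knight, K. (1998), `Limiting distributions for $L_1$ regression estimators under general conditions', \emph{Ann. Statist.} 26, 755--770.
\item Kuelbs, J. (1973), `The invariance principle for Banach space valued random variables', \emph{J. Multivariate Anal.} 3, 161--172.
\item Lamperti, J. (1962), `Semi-stable stochastic processes', \emph{Trans. Amer. Math. Soc.} 104, 62--78.
\item McCann, R. J. (1995), `Existence and uniqueness of monotone measure-preserving maps', \emph{Duke Math. J.} 80, 309--323.
\item Niemiro, W. (1992), `Asymptotics for M-estimators defined by convex minimization', \emph{Ann. Statist.} 20, 1514--1533.
\item Pollard, D. (1985), `New ways to prove central limit theorems', \emph{Econometric Theory} 1, 295--313.
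\item Rochet, J.-C. (1987), `A necessary and sufficient condition for rationalizability in a quasi-linear context', \emph{J. Math. Econom.} 16, 191--200.
\item Rockafellar, R. T. (1970), \emph{Convex Analysis}, Princeton University Press.
\item Rockafellar, R. T. and Wets, R. J.-B. (1998), \emph{Variational Analysis}, Springer.
\item Roth, J. (2022), `Pretest with caution: Event-study estimates after testing for parallel trends', \emph{Amer. Econ. Rev.: Insights} 4, 305--322.
\item Samur, J. D. (1987), `On the invariance principle for stationary $\varphi$-mixing triangular arrays with infinitely divisible limits', \emph{Probab. Theory Related Fields} 75, 245--259.
\item Shao, X. (2010), `A self-normalized approach to confidence interval construction in time series', \emph{J. R. Stat. Soc. B} 72, 343--366.
\item Smirnov, N. V. (1952), `Limit distributions for the terms of a variational series', \emph{Amer. Math. Soc. Translation} 67.
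\item van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
\item Villani, C. (2009), \emph{Optimal Transport: Old and New}, Springer.
\item Volgushev, S. and Shao, X. (2014), `A general approach to the joint asymptotic analysis of statistics from sub-samples', \emph{Electron. J. Stat.} 8, 390--431.
\end{list}}

\appendix

\section{The local criterion under Assumption \ref{A1}}

For $\|u\|\leq\delta$ define
\[
f_u(x)=\rho(x,\theta_0+u)-\rho(x,\theta_0)+u's(x),\qquad
\Delta_k(u)=\frac1k\sum_{i=1}^k\big(f_u(X_i)-\E f_u(X_1)\big).
\]
For $\|t\|\leq r_n\delta$ let
\begin{align*}
Q_n(t)&=r_n\sqrt n\,\big\{\E[\rho(X_1,\theta_0+t/r_n)-\rho(X_1,\theta_0)]+p_n(\theta_0+t/r_n)\big\},\\
R_n(\lambda,t)&=r_n\sqrt n\,\Delta_{\lfloor\lambda n\rfloor}(t/r_n),\\
M_n(\lambda,t)&=Q_n(t)-t'S_n(\lambda)+R_n(\lambda,t).
\end{align*}
We set $Q_n(t)=\infty$ for $\|t\|>r_n\delta$. Up to a term that does not depend on $t$, $M_n(1,t)$ is $r_n\sqrt n$ times the criterion \eqref{crit} at $\theta_0+t/r_n$. Hence, with probability tending to one, $H_n(1)$ minimizes $M_n(1,\cdot)$ whenever $\|H_n(1)\|\leq r_n\delta$. If $p_n=p$, the same holds for $H_n(\lambda)$ and $M_n(\lambda,\cdot)$, simultaneously for all $\lambda\in[\varepsilon,1]$. We work on these events without further mention.

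\begin{lem}\label{lem}
Under Assumption \ref{A1}, $S_n\rightsquigarrow\mathbb{S}$. Moreover, there is a bounded function $\omega$ on $(0,\delta]$ with $\omega(a)\to0$ as $a\to0$ such that, for $n\geq1/\varepsilon$, $0<c\leq r_n\delta$ and $x>0$,
\begin{equation}\label{maxineq}
\PP\Big(\sup_{\lambda\in[\varepsilon,1],\,\|t\|\leq c}|R_n(\lambda,t)|>x\Big)\leq\frac{c\,\omega(c/r_n)}{x}.
\end{equation}
\end{lem}

\noindent\emph{Proof.} The first claim follows from Donsker's theorem. For the second, let $g_a=\sup_{0<\|u\|\leq a}|f_u|/\|u\|$. Then $g_a\leq2L$, and $g_a(X_1)\to0$ almost surely as $a\to0$. Hence $\sigma_a^2=\E g_a(X_1)^2\to0$.

The class $\{f_u:\|u\|\leq a\}$ has envelope $ag_a$ and satisfies $|f_u-f_v|\leq2L\|u-v\|$. It is therefore covered by at most $(1+Ca/\eta)^d$ brackets of $L^2$-size $\eta$, where $C$ does not depend on $a$. The expected supremum of an empirical process is at most a constant times the bracketing integral up to the $L^2$-norm of the envelope (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Thus
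\[
\E\sup_{\|u\|\leq a}\sqrt n\,|\Delta_n(u)|\leq a\,\omega_0(a),\qquad
\omega_0(a)=C'\int_0^{\sigma_a}\sqrt{1+d\log(1+C/\eta)}\,d\eta .
\]
The sequence $k\sup_{\|u\|\leq a}|\Delta_k(u)|$, $k\geq1$, is a nonnegative submartingale, and $\lfloor\lambda n\rfloor\geq\varepsilon n/2$. Doob's inequality with $a=c/r_n$ gives \eqref{maxineq} with $\omega=2\omega_0/\varepsilon$. \hfill$\Box$

\section{Mathematical proofs}

We use three published facts.
\begin{itemize}
\item[(F1)] A finite convex function $F$ on $\R^d$ is locally Lipschitz and almost everywhere differentiable. The set $\partial F$ is closed, and $\nabla F$ is continuous at every point of differentiability. A pointwise bounded sequence of finite convex functions has a locally uniformly convergent subsequence, and pointwise convergence to a finite limit is locally uniform (Rockafellar, 1970, Sections 10, 24 and 25).
\item[(F2)] A subset of $\R^d\times\R^d$ is cyclically monotone if $\sum_{j=1}^mz_j'(t_{j+1}-t_j)\leq0$ for all of its points $(z_1,t_1),\dots,(z_m,t_m)$, where $t_{m+1}=t_1$. Such a set is contained in the graph of the subdifferential of a closed proper convex function (Rockafellar, 1970, Theorem 24.8).
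\item[(F3)] Let $Z$ have a Lebesgue density, and let $F$ and $\tilde F$ be finite convex functions. If $\nabla F(Z)$ and $\nabla\tilde F(Z)$ have the same law, then they are almost surely equal. No moment condition is needed (McCann, 1995, Main Theorem).
\end{itemize}

\subsection{Proof of Theorem \ref{thm-rep}}

The pairs $(S_n(1),H_n(1))$ are tight. Let $(Z,H)$ be their limit along a subsequence. We show that the support of its law is cyclically monotone.

Fix points $(z_1,t_1),\dots,(z_m,t_m)$ in the support, a number $\eta\in(0,1)$ and $c=1+\max_j\|t_j\|$. By the portmanteau theorem, the probability that $(S_n(1),H_n(1))$ lies within $\eta$ of $(z_j,t_j)$ is bounded away from zero for large $n$ in the subsequence. By \eqref{maxineq}, $\sup_{\|t\|\leq c}|R_n(1,t)|\leq\eta$ with probability tending to one. Fix a large $n$. For each $j$ choose an outcome at which both events occur, and let $(\tilde z_j,\tilde t_j)$ be the value of $(S_n(1),H_n(1))$ there. Since $\tilde t_j$ is a minimizer at that outcome, $Q_n(\tilde t_j)$ is finite and
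\[
Q_n(\tilde t_j)-\tilde t_j'\tilde z_j\leq Q_n(\tilde t_{j+1})-\tilde t_{j+1}'\tilde z_j+2\eta .
\]
The function $Q_n$ is the same at all outcomes, so it cancels when we sum over $j$. This gives $\sum_j\tilde z_j'(\tilde t_{j+1}-\tilde t_j)\leq2m\eta$. Letting $\eta\to0$ proves cyclical monotonicity.

By (F2), $H$ is almost surely a subgradient at $Z$ of a proper convex function $F$. The domain of $F$ is convex and has full Gaussian measure, so it equals $\R^d$. We normalize $F(0)=0$. By (F1), $H=\nabla F(Z)$ almost surely. By (F3), $\mu$ determines $\nabla F$ almost everywhere, and hence it determines the locally Lipschitz function $F$.

All subsequential limits therefore coincide, and $(S_n(1),H_n(1))\dto(Z,\nabla F(Z))$. The map $(z,t)\mapsto t-\nabla F(z)$ is continuous almost everywhere under the limit law, so the continuous mapping theorem gives \eqref{rep}.

The matrix $A$ in \eqref{A} is symmetric and positive semidefinite, and $A\Omega A=\Sigma$. If $\mu=\mathrm{N}(b,\Sigma)$, uniqueness thus gives $F(z)=b'z+z'Az/2$. Under \eqref{clt}, apply \eqref{rep} at sample size $\lfloor\lambda n\rfloor$. This yields $\sqrt n(\thetahat_{\lfloor\lambda n\rfloor}-\theta_0)=AS_n(\lambda)+o_\PP(1)$ for each $\lambda$, and the last claim follows from Lemma \ref{lem}. \hfill$\Box$

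\subsection{Proof of Theorem \ref{thm-main}}\label{sec-main}

Now $Q_n(t)=r_n\sqrt n\,Q(t/r_n)$ for $\|t\|\leq r_n\delta$, so $Q_n\geq0$ and $Q_n(0)=0$. Define
\[
F_n(z)=\sup_t\{t'z-Q_n(t)\}=r_n\sqrt n\,Q^*(z/\sqrt n).
\]
Each $F_n$ is finite, convex and nonnegative, and $F_n(0)=0$. We will use the growth condition
\begin{equation}\label{G}
\mbox{for every $M$ there is $c$ with $Q_n(t)\geq M\|t\|$ for all $\|t\|\geq c$ and all large $n$.}
\end{equation}
If \eqref{G} holds, then for $\|z\|\leq M$ and large $n$ the supremum defining $F_n(z)$ may be restricted to $\|t\|\leq c$. In particular, $F_n(z)\leq Mc$.

\medskip\noindent\emph{Step 1: the estimator is almost a subgradient.} Let $\Lambda=\{1\}$ or $\Lambda=[\varepsilon,1]$. Suppose that \eqref{G} holds, that $\sup_{\lambda\in\Lambda}\|H_n(\lambda)\|=O_\PP(1)$, and that $F_n\to F$ locally uniformly along a subsequence. We claim that, along this subsequence,
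\begin{equation}\label{graph}
\sup_{\lambda\in\Lambda}\operatorname{dist}\big((S_n(\lambda),H_n(\lambda)),\partial F\big)\pto0 .
\end{equation}
Choose $M$, and then $c$ at least as large as in \eqref{G}, so that $\|S_n\|\leq M$ and $\|H_n\|\leq c$ on $\Lambda$ with probability as close to one as desired. By \eqref{maxineq}, $e_n=\sup_{\lambda,\|t\|\leq c}|R_n(\lambda,t)|\pto0$. On the event just described, minimality gives
\[
H_n(\lambda)'S_n(\lambda)-Q_n(H_n(\lambda))\geq F_n(S_n(\lambda))-2e_n .
\]
Since $F_n(y)\geq H_n(\lambda)'y-Q_n(H_n(\lambda))$, the pair $(z,t)=(S_n(\lambda),H_n(\lambda))$ satisfies
\[
F_n(y)\geq F_n(z)+t'(y-z)-2e_n\qquad\mbox{for all }y\in\R^d .
\]
If a bounded deterministic sequence $(z_n,t_n)$ satisfies these inequalities with $e_n\to0$, then each of its limit points belongs to $\partial F$. By compactness, this proves \eqref{graph}.

\medskip\noindent\emph{Step 2: (i) implies (ii).} We first derive \eqref{G} from tightness of $H_n(1)$. If \eqref{G} fails, there are $M$ and, along a subsequence, points $t_n$ with
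\[
\|t_n\|\to\infty,\qquad t_n/\|t_n\|\to v,\qquad Q_n(t_n)<M\|t_n\| .
\]
The points $u_n=t_n/r_n$ satisfy $\|u_n\|\leq\delta$ and $Q(u_n)<M\delta/\sqrt n$. As $Q$ is lower semicontinuous and positive away from $0$, we get $u_n\to0$. Then \eqref{maxineq} with $c=\|t_n\|$ shows that $R_n(1,t_n)/\|t_n\|\pto0$. Hence
\[
M_n(1,t_n)/\|t_n\|\leq M-v'S_n(1)+o_\PP(1).
\]
Since $\Omega$ is nonsingular, $M_n(1,t_n)\leq-\|t_n\|$ with probability bounded away from zero. On the other hand,
\[
M_n(1,H_n(1))\geq-\|H_n(1)\|\,\|S_n(1)\|-|R_n(1,H_n(1))|,
\]
and the right-hand side is $O_\PP(1)$. This contradicts the minimality of $H_n(1)$, so \eqref{G} holds.

Consequently $(F_n)$ is pointwise bounded. By (F1), every subsequence has a further subsequence that converges locally uniformly to a convex function $F$ with $F(0)=0$. By Step 1 with $\Lambda=\{1\}$, every weak limit of $(S_n(1),H_n(1))$ along this subsequence is concentrated on $\partial F$. Hence $\nabla F(Z)\sim\mu$. By Theorem \ref{thm-rep} there is only one such $F$, so the whole sequence $F_n$ converges. Since $\mu$ is not the point mass at $0$, we have $F\not\equiv0$.

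\medskip\noindent\emph{Step 3: (ii) implies (1).} The limit $F$ is convex and nonnegative with $F(0)=0$, and the convergence is locally uniform. Fix $\lambda>0$ and put $k=\lfloor\lambda n\rfloor$. Then
\begin{equation}\label{scale}
F_k(z)=\frac{r_k}{r_n}\sqrt{\frac kn}\;F_n\Big(z\sqrt{\frac nk}\Big).
\end{equation}
Choose $z_0$ with $F(z_0)>0$. By convexity, $F(az_0)\geq aF(z_0)$ for $a\geq1$. If $z$ is a large multiple of $z_0$, both $F(z)$ and $F(z/\sqrt\lambda)$ are therefore positive, and \eqref{scale} shows that $r_k/r_n$ has a limit $\ell(\lambda)\in(0,\infty)$. Passing to the limit in \eqref{scale} for arbitrary $z$ gives
\[
F(z)=\ell(\lambda)\sqrt\lambda\,F(z/\sqrt\lambda).
\]
Thus $F(az)=h(a)F(z)$ for all $a>0$ and $z$, where $h(a)=F(az_0)/F(z_0)$. The function $h$ is positive, continuous and multiplicative, and $h(a)\geq a$ for $a\geq1$. Hence $h(a)=a^{1+\gamma}$ with $\gamma\geq0$, and $\ell(\lambda)=\lambda^{\gamma/2}$.

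\medskip\noindent\emph{Step 4: (ii) implies polynomial growth of $Q_n$.} Let $m(a)=\max_{\|y\|\leq a}Q^*(y)$, a nondecreasing function. By (ii) and Step 3,
\[
r_n\sqrt n\,m(x/\sqrt n)\to x^{1+\gamma}\max_{\|z\|\leq1}F(z)\in(0,\infty)\qquad\mbox{for every }x>0 .
\]
For small $a$ choose $n$ with $1/\sqrt n\leq a\leq2/\sqrt n$. Then $m(2a)/m(a)\leq m(4/\sqrt n)/m(1/\sqrt n)$. So $m$ is positive and $m(2a)/m(a)$ is bounded on some interval $(0,a_0]$. For $a\geq a_0$ we have $m(2a)\leq2a\delta$, and convexity gives $m(a)\geq a\,m(a_0)/a_0$. The ratio is thus bounded on $(0,\infty)$, say by $2^{\tau}$ with $\tau>1$.

Iteration gives $m(xa)\leq(2x)^\tau m(a)$ for $x\geq1$. Hence there is $C_0$ such that $F_n(z)\leq C_0\|z\|^\tau$ for all $\|z\|\geq1$ and all $n$. It follows that $Q_n(t)\geq x\|t\|-C_0x^\tau$ for every $x\geq1$. Put $\kappa=1/(\tau-1)$ and $x=(\|t\|/(2C_0))^\kappa$. For some $c_0>0$ we obtain
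\begin{equation}\label{growth}
Q_n(t)\geq c_0\|t\|^{1+\kappa}\qquad\mbox{for }\|t\|\geq2C_0 .
\end{equation}
In particular, \eqref{G} holds.

\medskip\noindent\emph{Step 5: (ii) implies uniform tightness.} By strong consistency, $\sup_\lambda\|H_n(\lambda)\|\leq r_n\delta$ with probability tending to one. We work on this event and on $\{\sup_\lambda\|S_n(\lambda)\|\leq M\}$. Let $J$ be so large that $2^J\geq2C_0$ and $c_02^{J\kappa}\geq2M$. Suppose that $2^j<\|H_n(\lambda)\|\leq2^{j+1}$ for some $\lambda$ and some $j\geq J$. Since $M_n(\lambda,H_n(\lambda))\leq M_n(\lambda,0)=0$, inequality \eqref{growth} gives
\[
|R_n(\lambda,H_n(\lambda))|\geq c_0\|H_n(\lambda)\|^{1+\kappa}-M\|H_n(\lambda)\|>\tfrac12c_02^{j(1+\kappa)} .
\]
By \eqref{maxineq} with $c=\min(2^{j+1},r_n\delta)$, this has probability at most $C2^{-j\kappa}$, where $C$ does not depend on $j$ or $n$. Summing over $j\geq J$, and taking first $M$ and then $J$ large, proves $\sup_\lambda\|H_n(\lambda)\|=O_\PP(1)$.

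\medskip\noindent\emph{Step 6: (ii) implies (i), (2) and (3).} By Steps 4 and 5, we may apply Step 1 with $\Lambda=[\varepsilon,1]$ along the whole sequence. For fixed $\lambda_1,\dots,\lambda_l$, every weak limit of $(S_n(\lambda_j),H_n(\lambda_j))_{j\leq l}$ has each of its pairs in $\partial F$. Each $\mathbb{S}(\lambda_j)$ has a density, so this limit is $(\mathbb{S}(\lambda_j),\nabla F(\mathbb{S}(\lambda_j)))_{j\leq l}$. This proves (2). It also proves (i), because $F\not\equiv0$ and $F(0)=0$ imply that $\nabla F(Z)$ is not almost surely zero.

If $F$ is differentiable everywhere, then $\partial F$ is the graph of $\nabla F$, which is uniformly continuous on bounded sets. So \eqref{graph} gives the first claim in (3). The second follows from $S_n\rightsquigarrow\mathbb{S}$ and the continuous mapping theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-normal}}

By Theorems \ref{thm-rep} and \ref{thm-main}, the function $F(z)=b'z+z'Az/2$ is homogeneous of degree $1+\gamma$. Since $A\neq0$, the points with $z'Az>0$ are dense. At each of them, homogeneity forces $\gamma=1$ and $b'z=0$. Hence $b=0$ and $r_{\lfloor\lambda n\rfloor}/r_n\to\sqrt\lambda$, which means that $r_n/\sqrt n$ is slowly varying. Part (3) of Theorem \ref{thm-main} gives the uniform expansion. As $A\Omega A=\Sigma$, the process $A\mathbb{S}$ has the law of the limit in \eqref{fclt}. Conversely, \eqref{fclt} contains \eqref{clt} as the case $\lambda=1$. \hfill$\Box$

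\subsection{Proof of Theorem \ref{thm-convex}}

Let $r_n=\sqrt n$ and $\psi_x(u)=\rho(x,\theta_0+u)-\rho(x,\theta_0)$. We first show that each of (a) and (c) implies Assumptions \ref{A1} and \ref{A2}.

For small $\delta$, let $B(x)$ be the maximum of $|\psi_x|$ over the vertices of the cube $[-2\delta,2\delta]^d$. Then $\E B(X_1)^2<\infty$. On the cube, convexity gives $\psi_x(u)\leq B(x)$ and $\psi_x(u)\geq-\psi_x(-u)\geq-B(x)$. So $\psi_x$ is Lipschitz on the ball of radius $\delta$ with constant $L(x)=2B(x)/\delta$.

Let $D_x(t)=\lim_{a\downarrow0}\psi_x(at)/a$ and $D(t)=\E D_{X_1}(t)$. The function $D_x$ is sublinear and $L(x)$-Lipschitz, and $D_x\leq\psi_x$. We claim that $D\leq0$.

Under (c), dominated convergence gives $D(t)=\lim_{a\downarrow0}Q(at)/a=0$. Under (a), minimality and $D_x\leq\psi_x$ give $n^{-1}\sum_iD_{X_i}(H_n(1))\leq0$. The law of large numbers holds uniformly on bounded sets by the Lipschitz bound, so $D(H_n(1))\leq o_\PP(1)$. The limit law of $H_n(1)$ has full support and $D$ is continuous. Hence $D\leq0$ everywhere.

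Since $D_x(t)+D_x(-t)\geq0$, this sum must vanish almost surely for each coordinate vector $t$. A convex function whose partial derivatives exist at a point is differentiable there. Thus Assumption \ref{A1} holds. Moreover, $D$ is linear and nonpositive, so $\E s(X_1)=0$ and $Q\geq D=0$.

Suppose that $Q(u)=0$ for some $0<\|u\|\leq\delta$. Then $Q$ vanishes on the segment from $0$ to $u$, which contradicts (c). Under (a), the points $t_n=n^{1/4}u$ satisfy $Q_n(t_n)=0$, $\|t_n\|\to\infty$ and $t_n/r_n\to0$. This leads to the contradiction in Step 2 of Section \ref{sec-main}, where Assumption \ref{A2} served only to give $Q\geq0$ and $t_n/r_n\to0$. So $Q$ is positive away from $0$.

For each $a\in(0,\delta]$, the uniform strong law now shows that, almost surely for large $n$, $\sum_i\psi_{X_i}$ is positive on the sphere of radius $a$. By convexity, all minimizers lie inside that sphere. This proves strong consistency and hence Assumption \ref{A2}.

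Theorem \ref{thm-normal} now shows that (a) and (b) are equivalent. By Theorems \ref{thm-rep} and \ref{thm-main}, (a) holds if and only if $F_n(z)\to z'Az/2$ for all $z$, with $A$ positive definite. The functions $Q_n$ and $F_n$ are closed, proper, convex and conjugate to each other. For such functions, epi-convergence is preserved by conjugation, and epi-convergence to a finite limit is the same as locally uniform convergence (Rockafellar and Wets, 1998, Theorems 11.34 and 7.17). So the condition on $F_n$ is equivalent to
\[
nQ(t/\sqrt n)\to t'A^{-1}t/2\qquad\mbox{locally uniformly in }t .
\]
This follows from (c) with $\Gamma=A^{-1}$. Conversely, it yields (c) if we take $n=\lceil\|u\|^{-2}\rceil$ and $t=\sqrt n\,u$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-test}}

The convergence in \eqref{fclt} holds on the support of $\nu$ together with the point $1$. This follows from Theorem \ref{thm-rep} if the support is finite, and from Theorem \ref{thm-normal} otherwise. In particular, $\betahat_{RMS}^2(1)\pto\beta_{RMS}^2$ and $\hat V_n\pto0$, which settles the cases $\beta_{RMS}\neq\zeta$.

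If $\beta_{RMS}=\zeta$, then $\beta\neq0$, and we argue as in Dette and Schumann (2024). By the delta method, $\sqrt n(\betahat_{RMS}^2(\lambda)-\zeta^2)$ converges on the same index set to $\sigma\BB(\lambda)/\lambda$ for some $\sigma>0$. Hence $(\betahat_{RMS}^2(1)-\zeta^2)/\hat V_n\dto\mathbb{W}$. The numerator of $\mathbb{W}$ is independent of its denominator, so the law of $\mathbb{W}$ is continuous and symmetric. The rejection probability therefore tends to $\alpha$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-counter}}

\emph{Part (1).} Let $X_i=(\xi_i,U_i)$, where $\xi_i\sim\mathrm{N}(0,I_2)$ and $U_i$ is independent of $\xi_i$ and uniform on $(0,1)$. Let $\theta_0=0$ and
\[
\rho(X_i,\theta)=\tfrac12\|\xi_i-\theta\|^2+\chi(U_i)\big(\|\theta\|-\sqrt{U_i}\big)_+,\qquad \chi(u)=u^{-1/2}\log(1/u).
\]
The loss is convex and differentiable at $0$, with $\Omega=I_2$. On the unit ball it has Lipschitz constant $1+\|\xi_i\|+\chi(U_i)$, which has all moments of order less than two. Further, $Q(u)\geq\|u\|^2/2$.

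The estimator points in the direction of the sample mean $\bar\xi_n$, and its length minimizes
\[
x\mapsto\tfrac n2(x-\|\bar\xi_n\|)^2+\sum_{i=1}^n\chi(U_i)(x-\sqrt{U_i})_+ .
\]
So $\|\thetahat_n\|\leq\|\bar\xi_n\|$, and Assumption \ref{A2} holds. Let $U_{(1)}=\min_{i\leq n}U_i$. Since $\chi(U_{(1)})/\sqrt n\pto\infty$, we have $\chi(U_{(1)})\geq n\|\bar\xi_n\|$ with probability tending to one. On this event,
\begin{equation}\label{length}
\|\thetahat_n\|^2=\min\big(\|\bar\xi_n\|^2,U_{(1)}\big).
\end{equation}
Now $n\|\bar\xi_n\|^2$ is exponential with rate $1/2$, and $nU_{(1)}$ is independent of it and asymptotically exponential with rate $1$. Their minimum is asymptotically exponential with rate $3/2$. The direction of $\bar\xi_n$ is uniform and independent of both. Hence $\sqrt n\,\thetahat_n\dto\mathrm{N}(0,I_2/3)$.

Let $k=\lfloor\varepsilon n\rfloor$. With probability bounded away from zero, $U_{(1)}$ belongs to one of the first $k$ units and is smaller than both $\|\bar\xi_k\|^2$ and $\|\bar\xi_n\|^2$. By \eqref{length} at sample sizes $k$ and $n$, we get $\liminf_n\PP(\|\thetahat_k\|=\|\thetahat_n\|)>0$. The closed set $\{(x,y):\|x\|=\|y\|\}$ has probability zero under the law of $(\vec\BB(\varepsilon)/\varepsilon,\vec\BB(1))$. So \eqref{fclt} fails.

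\medskip\noindent\emph{Part (2).} Identify $\R^2$ with $\mathbb{C}$, and let $g(\theta)=\theta e^{\mathrm{i}\log|\theta|}$ with $g(0)=0$. This is a Lipschitz bijection that rotates each circle around the origin. Let $X_i\sim\mathrm{N}(0,I_2)$, $\theta_0=0$ and $\rho(x,\theta)=\|x-g(\theta)\|^2/2$. The loss has the stated properties, and $\thetahat_n=g^{-1}(\bar X_n)$ is strongly consistent. By rotation invariance, $\sqrt n\,\thetahat_n\sim\mathrm{N}(0,I_2)$ exactly, and
\[
\sqrt n(\thetahat_{\lfloor\varepsilon n\rfloor},\thetahat_n)\dto\big(g^{-1}(N_1),g^{-1}(N_2)\big),\qquad (N_1,N_2)=(\vec\BB(\varepsilon)/\varepsilon,\vec\BB(1)).
\]
Given $\|N_1\|$ and $\|N_2\|$, the angle $\phi=\arg N_1-\arg N_2$ has density proportional to $\exp(c\cos\phi)$ for some $c>0$. Its conditional mean sine is zero and its conditional mean cosine is positive. Applying $g^{-1}$ subtracts $\log(\|N_1\|/\|N_2\|)$ from the angle. It therefore multiplies the conditional mean cosine by $\cos\log(\|N_1\|/\|N_2\|)$, which is almost surely less than one. Thus $\E[g^{-1}(N_1)'g^{-1}(N_2)]<\E[N_1'N_2]$, and \eqref{fclt} fails. \hfill$\Box$

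\subsection{Proof of Theorem \ref{thm-size}}

\emph{Part (1).} Let $G_i$, $U_i$ and $\phi_i$ be independent, where the group indicator $G_i$ is Bernoulli$(1/2)$, $U_i$ is uniform on $(0,1)$ and $\phi_i$ is uniform on $(0,2\pi)$. Let the difference between the outcomes in the placebo and base periods be
\[
\Delta Y_i=G_i\big(\zeta+\sqrt{U_i}\cos\phi_i\big),
\]
so that $\beta=\zeta$. Regress $\Delta Y_i$ on $(1,G_i)$ with observed weights $\exp(1/U_i)$. The coefficient of $G_i$ is the weighted mean of $\Delta Y_i$ among the treated.

Let $U_{(1)}<U_{(2)}$ be the two smallest values of $U_i$ among the treated, and let $I$ be the unit that attains $U_{(1)}$. The variable $(1/U_{(1)}-1/U_{(2)})/n$ converges in distribution to a strictly positive limit. On any subsample containing $I$, the estimator differs from $\Delta Y_I$ by at most
\[
2n\exp\big(1/U_{(2)}-1/U_{(1)}\big)=o_\PP(n^{-1/2}).
\]
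Moreover, $nU_{(1)}\dto\chi^2_2$, and $\phi_I$ is uniform and independent of $U_{(1)}$. The polar representation of the bivariate normal law gives
\[
\sqrt n(\betahat(1)-\beta)=\sqrt{nU_{(1)}}\cos\phi_I+o_\PP(1)\dto\mathrm{N}(0,1).
\]
The index $I$ is uniform and independent of $(U_{(1)},\phi_I)$. So the event $\{I\leq n/K,\ \cos\phi_I<0\}$ has probability tending to $1/(2K)$. On this event every subsample contains $I$, and $\sqrt n\,\hat V_n\pto0$. Conditionally on it, $\sqrt n(\betahat(1)^2-\zeta^2)$ has a strictly negative limit in distribution. The conditional probability of rejection thus tends to one for every $q$.

\medskip\noindent\emph{Part (2).} If $\beta_{RMS}>\zeta$, the rejection probability tends to zero by consistency. Let $\beta_{RMS}=\zeta$. Take $K$ disjoint consecutive blocks of $\lfloor n/K\rfloor$ units. Let $W_0$ be the value of $\betahat_{RMS}^2-\zeta^2$ in the full sample, and let $W_j$ be its value in block $j$. Put $\eta=\sqrt{K-1}/q<1$ and
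\[
E_j=\{W_0<0,\ |W_j-W_0|<\eta|W_0|\}.
\]
Since $\hat V_n\geq|W_1-W_0|/\sqrt{K-1}$, rejection implies $E_1$. By symmetry of the estimator, the events $E_1,\dots,E_K$ are exchangeable. Bonferroni's inequality gives
\[
K\,\PP(E_1)\leq\PP(W_0<0)+\binom K2\PP(E_1\cap E_2).
\]
On $E_1\cap E_2$, both $W_1/W_0$ and $W_2/W_0$ lie in $(1-\eta,1+\eta)$. This implies $W_1+W_2<0$ and $|W_1-W_2|<\eta|W_1+W_2|$. By the delta method, $\PP(W_0<0)\to1/2$, and $\sqrt n(W_1,W_2)$ converges to a pair of i.i.d.\ centered nondegenerate normal variables. Their sum and difference are again i.i.d., so
\[
\limsup_{n\to\infty}\PP(E_1\cap E_2)\leq\frac{\arctan\eta}{\pi}\leq\frac\eta\pi .
\]
Dividing by $K$ gives the stated bound. \hfill$\Box$

\end{document}
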